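\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}

\begin{document}

\title{\bf Short Proofs for Exact Learning of RNA Energy Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We revisit the question of when a linear RNA energy model can give every structure in a training set minimum free energy. Chitsaz and Aminisharifabad \cite{CA13} proved that nonzero parameters of this kind exist exactly when the origin is a boundary point of a polytope built from the data. They also described those parameters by facet normals and sketched a proof that finding a largest learnable subset of the data is NP-hard. We give short, complete proofs of all three theorems. The boundary criterion is obtained by differentiating a partition function at its minimum, with no appeal to a separation theorem. The main simplification is in the hardness proof. For each node of a graph we move one corner of the standard simplex, and the compatible collections of the resulting simplices are exactly the nonempty independent sets. The same construction shows that the problem on $n$ polytopes is NP-hard to approximate within $n^{1-\varepsilon}$, and it reproves the hardness of the densest hemisphere problem in one paragraph.
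\end{abstract}

\section{Introduction}
RNA secondary structure is commonly predicted by minimizing a free energy that is linear in a list of structural features. The features range from base pair counts \cite{Nus78} to the loops of the Turner model \cite{Mathews99}, and their weights are either measured or fitted to known structures \cite{Do06}. Before fitting a model, one would like to know whether any choice of weights reproduces the data.

Forouzmand and Chitsaz \cite{FC13} named this property \emph{learnability} and found a necessary condition for it in terms of Newton polytopes. Chitsaz and Aminisharifabad \cite{CA13} then allowed ties in energy and obtained a necessary and sufficient condition. Their proof delegates sufficiency to the supporting hyperplane theorem. For data that fail the condition, they posed the Maximal Compatible Subset (MCS) problem and sketched a reduction from \textsc{Max 3-Sat}. That reduction builds two narrow polytopes for each variable, depending on a large parameter, and combines them into seven polytopes for each clause. Algorithms for related questions appear in \cite{Eppstein99,Nguyen23}.

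The closest earlier work on hardness lies outside the RNA literature. Johnson and Preparata \cite{JP78} reduced \textsc{Max 2-Sat} to the closed hemisphere problem, which is MCS for line segments issuing from the origin. Their theorem therefore already implies that MCS is NP-hard. Amaldi and Kann \cite{AK95} encoded independent sets as feasible subsystems of linear inequalities, some of which are mandatory. Our reduction is in the same spirit, but uses neither result.

In this paper, we prove the three theorems of \cite{CA13} from linear algebra, calculus, and the NP-hardness of finding a largest independent set in a graph \cite{Karp72}. The first two proofs adapt classical devices. Minimizing a sum of exponentials is a known route to Gordan's theorem \cite[Section 2.2]{BL06} and to the mean value parametrization of exponential families \cite{BN78}. Moving along a line until another inequality becomes tight is standard in polyhedral theory \cite{Schrijver86}. To our knowledge, the simplex construction in the third proof is new.

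\section{Methods}

\subsection{Preliminaries}
We follow the notation of \cite{CA13}. A sequence $x$ has a finite set $\mathcal{E}(x)$ of possible structures. Each $s \in \mathcal{E}(x)$ has a feature vector $c(x,s) \in \mathbb{Z}^k$, and its free energy under the parameters $\h \in \R^k$ is
\begin{equation}
G(x,s,\h) := \langle c(x,s), \h \rangle .
\end{equation}
A training set $D$ is a finite nonempty set of pairs $(x,y)$, where $y \in \mathcal{E}(x)$ is the observed structure. We write $\conv$ for the convex hull and $e_1, \ldots, e_k$ for the standard basis. The interior and the boundary $\partial$ are always taken in $\R^k$.

\subsection{Learnability of energy parameters}
We say that $\h$ \emph{fits} $D$ if $G(x,y,\h) \le G(x,s,\h)$ for all $(x,y) \in D$ and $s \in \mathcal{E}(x)$. The parameters are \emph{learnable} if some nonzero $\h$ fits $D$. Put
\begin{equation}
V := \left\{ c(x,s) - c(x,y) \ |\ (x,y) \in D,\ s \in \mathcal{E}(x) \right\}, \qquad \N(D) := \conv V .
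\end{equation}
Thus $\N(D)$ is the convex hull of the translated Newton polytopes of \cite{CA13}. Taking $s=y$ shows that $0 \in V$, and linearity of $G$ gives
\begin{equation}\label{equ:fit}
\h \text{ fits } D \iff \langle v, \h \rangle \ge 0 \ \text{ for all } v \in V .
\end{equation}

\subsection{Necessary and sufficient condition for learnability}
We begin with the central criterion of \cite{CA13}.

\begin{theorem}[Necessary and Sufficient Condition]\label{thm:cond}
Some nonzero $\h \in \R^k$ fits $D$ iff $0 \in \partial \N(D)$.
\end{theorem}

\begin{proof}
($\Rightarrow$) By (\ref{equ:fit}), $\N(D)$ lies in the halfspace $\langle \cdot, \h \rangle \ge 0$, so its point $0$ is a boundary point.

\medskip
\noindent ($\Leftarrow$) Suppose no nonzero $\h$ fits $D$. The continuous function $\min_{v \in V} \langle v, \h \rangle$ is then negative on the unit sphere, hence at most $-\delta$ there for some $\delta > 0$. For any $p$ with $\|p\| < \delta$, the partition function
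\begin{equation}
Z(\h) := \sum_{v \in V} e^{\langle p - v, \h \rangle} \ \ge\ e^{(\delta - \|p\|)\|\h\|}
\end{equation}
tends to infinity with $\|\h\|$, so it attains a minimum. At the minimum,
\begin{equation}
0 = \nabla Z(\h) = \sum_{v \in V} e^{\langle p - v, \h \rangle}\,(p - v),
\end{equation}
which says that $p$ is a weighted average of $V$. Hence $\N(D)$ contains the open ball of radius $\delta$ about $0$, and $0 \notin \partial \N(D)$.
\end{proof}

Next we describe the set $H(D)$ of all nonzero vectors that fit $D$. Let $L$ be the linear span of $V$. A facet of $\N(D)$ is a face of dimension $\dim L - 1$, and its normal is taken in $L$.

\begin{theorem}\label{thm:cone}
$H(D)$ consists of the inward normals of the hyperplanes that support $\N(D)$ at $0$. Let $K$ be the convex cone generated by the inward normals of the facets containing $0$, with $K = \{0\}$ if there are none. Then
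\begin{equation}
H(D) \cup \{0\} = K + L^\perp .
\end{equation}
In particular, $H(D) = K \setminus \{0\}$ when $\N(D)$ is full dimensional.
\end{theorem}

\begin{proof}
The first claim restates (\ref{equ:fit}). By (\ref{equ:fit}) again, $C := H(D) \cup \{0\}$ is a convex cone that contains $K$ and $L^\perp$ and is mapped into itself by orthogonal projection onto $L$. It remains to show that each $\h \in C \cap L$ is in $K$. We use induction on the number of $v \in V$ with $\langle v, \h \rangle > 0$.

Let $W$ be the span of $V \cap \h^\perp$. If $W = L$, then $\h = 0$; this covers the base case. If $\dim W = \dim L - 1$, then $\conv(V \cap \h^\perp)$ is a facet containing $0$, with inward normal $\h$. Otherwise, choose a nonzero $g \in L$ orthogonal to $W$ and to $\sum_{v \in V} v$. The numbers $\langle v, g \rangle$ sum to zero and do not all vanish, so both signs occur. They do vanish whenever $\langle v, \h \rangle = 0$. Hence $\{ t \ |\ \h + t g \in C \}$ is a bounded interval $[-a, b]$ with $a, b > 0$. At either end, the tight inequalities in (\ref{equ:fit}) remain tight and another one becomes tight. By induction, $\h - a g$ and $\h + b g$ are in $K$, and so is the point $\h$ between them.
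\end{proof}

The statement in \cite{CA13} has no term $L^\perp$, so it tacitly assumes full dimension. The term is needed in general: if $\N(D) = \conv\{-e_1, e_1\} \subset \R^2$, then $e_2$ fits $D$ although no facet contains $0$.

\subsection{Compatible training set}
A collection $B$ of polytopes is \emph{compatible} if
\begin{equation}
0 \in \partial \conv \bigcup_{\Pp \in B} \Pp .
\end{equation}
By Theorem \ref{thm:cond}, a nonempty subset of the training data can be fitted by nonzero parameters exactly when its translated Newton polytopes are compatible. Discarding as little data as possible thus leads to the problem below. As in \cite{CA13}, the word ``maximal'' in its name refers to cardinality, and the input polytopes need not come from a particular energy model.

\subsection{NP-hardness of maximal compatible subset}
\begin{problem}[Maximal Compatible Subset (MCS)]
Given a dimension $k$ and convex polytopes $\Pp_1, \ldots, \Pp_n \subset \R^k$, each with $0$ on its boundary, find a compatible subcollection with as many members as possible.
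\end{problem}

\begin{theorem}\label{thm:nphard}
The MCS problem is NP-hard, even for full dimensional lattice simplices with a vertex at $0$.
\end{theorem}

\begin{proof}
Given a simple graph on the nodes $1, \ldots, n$, take $k = n$ and define $u_i \in \mathbb{Z}^n$ and $\Pp_i$ by
\begin{equation}\label{equ:simplex}
(u_i)_\ell :=
\begin{cases}
n & \text{if } \ell = i,\\
-2n & \text{if } \ell \text{ is adjacent to } i,\\
-1 & \text{otherwise,}
\end{cases}
\qquad
\Pp_i := \conv\{0, e_1, \ldots, e_{i-1}, u_i, e_{i+1}, \ldots, e_n\}.
\end{equation}
These are $n$ distinct simplices of the stated kind, and they can be written down in polynomial time. Since finding a largest independent set is NP-hard \cite{Karp72}, it suffices to prove that, for every nonempty set $S$ of nodes,
\begin{equation}\label{equ:equiv}
\{\Pp_i \ |\ i \in S\} \text{ is compatible} \iff S \text{ is independent}.
\end{equation}
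Write $\mathcal{Q} := \conv \bigcup_{i \in S} \Pp_i$.

If $S$ is independent, let $\h := \sum_{i \in S} e_i$. Then $\langle e_\ell, \h \rangle \ge 0$ for all $\ell$, and $\langle u_i, \h \rangle = n - |S| + 1 > 0$ for $i \in S$. So $\mathcal{Q}$ lies in the halfspace $\langle \cdot, \h \rangle \ge 0$, and $0 \in \partial \mathcal{Q}$.

If $S$ contains adjacent nodes $i$ and $j$, then $\mathcal{Q}$ contains $e_1, \ldots, e_n$ and the midpoint $m := (u_i + u_j)/2$, all of whose coordinates are negative. The relation $m + \sum_\ell |m_\ell|\, e_\ell = 0$ has only positive coefficients, so $0$ is interior to the simplex $\conv\{m, e_1, \ldots, e_n\} \subseteq \mathcal{Q}$.
\end{proof}

The facet inequalities of a simplex are obtained from its vertices by one matrix inversion. The theorem therefore holds whether the input lists vertices, facets, or both.

\section{Results}
We first illustrate the construction on the path with edges $12$ and $23$. The vectors $u_1, u_2, u_3$ are the rows of
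\[
\begin{bmatrix}
3 & -6 & -1\\
-6 & 3 & -6\\
-1 & -6 & 3
\end{bmatrix}.
\]
The vector $\h = (1,0,1)$ has inner product $2$ with both $u_1$ and $u_3$, so $\{\Pp_1, \Pp_3\}$ is compatible. On the other hand, $u_1 + u_2 = (-3,-3,-7)$, so $\{\Pp_1, \Pp_2\}$ is not. We now draw three consequences for general graphs, writing $\alpha$ for the size of a largest independent set.

First, Zuckerman \cite{Zuckerman07} proved that, for every $\varepsilon > 0$, it is NP-hard to approximate the size of a largest clique in an $n$-node graph within a factor $n^{1-\varepsilon}$. The same holds for $\alpha$, by passing to the complement graph. By (\ref{equ:equiv}), our instance has $n$ polytopes and optimum $\alpha$. Hence MCS is NP-hard to approximate within $n^{1-\varepsilon}$.

Second, the randomized greedy algorithm of \cite{CA13} imposes the stronger requirement that $0$ be a \emph{vertex} of the convex hull. That variant is just as hard. For an independent set $S$, add a sufficiently small positive number to every coordinate of the vector $\h$ in the proof. The new vector has positive inner product with every $e_\ell$ and with every $u_i$, $i \in S$. So $0$ is a vertex of $\mathcal{Q}$, and (\ref{equ:equiv}) holds for the variant too.

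Third, we recover the theorem of Johnson and Preparata \cite{JP78}: given a finite set $X$ of rational vectors, it is NP-hard to maximize over $\h \neq 0$ the number of $v \in X$ with $\langle v, \h \rangle \ge 0$. For $n \ge 2$, take
\begin{equation}
X := \{u_1, \ldots, u_n\} \cup \{ t e_\ell \ |\ t, \ell = 1, \ldots, n \}.
\end{equation}
If $\h$ has a negative coordinate, it fails on at least $n$ of these $n^2 + n$ vectors, so the count is at most $n^2$. Otherwise the count is $n^2 + |S|$, where $S := \{ i \ |\ \langle u_i, \h \rangle \ge 0 \}$. This set is independent, because $\langle u_i + u_j, \h \rangle < 0$ for adjacent $i$ and $j$. The count is therefore at most $n^2 + \alpha$, and the indicator vector of a largest independent set attains that value.

\section{Discussion}
We reproved the learnability criterion, the description of the learned parameters, and the hardness of MCS. After the translation (\ref{equ:fit}), Theorem \ref{thm:cond} is the supporting hyperplane theorem for a polytope, so the saving available there is modest. The usual proof of that theorem projects exterior points onto the polytope, derives separating hyperplanes, and passes to a limit of their normals. Here a single gradient equation supplies the required convex combination.

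The larger saving is in Theorem \ref{thm:nphard}. Unlike the reductions from satisfiability in \cite{CA13,JP78}, ours has no variable or clause gadgets, and no truth assignment has to be recovered from a geometric solution. One direction is an inner product and the other is a midpoint.

As in \cite{CA13}, the hard instances are abstract polytopes whose dimension grows with the input. We have not shown that they arise as Newton polytopes of RNA sequences under a biophysically motivated family of features, and we leave that question open.

\end{document}
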